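# ON THE IDENTIFICATION OF ACTIVE CONSTRAINTS UNDER SECOND ORDER CONDITIONS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inequality constrained nonlinear programs whose data have locally Lipschitz derivatives. Facchinei, Fischer and Kanzow proved that, under the Mangasarian-Fromovitz constraint qualification and a second order sufficient condition, the Karush-Kuhn-Tucker residual is locally equivalent to the distance from the primal-dual solution set, so that its square root identifies the active constraints. We give a short, direct proof of this theorem which uses neither perturbation theory nor Hoffman's error bound. The same lemma yields their theorem on quasi-regular points of problems with $C^2$ data.

**Key words.** Constrained optimization, active constraints, degeneracy, error bounds, second order sufficient condition.

**AMS subject classifications.** 90C30, 90C31, 90C33, 65K05.

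## 1. Introduction

This paper is concerned with the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\ge 0, \tag{$\mathcal P$}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $LC^1$, i.e., differentiable with locally Lipschitz derivatives. Let $\bar x$ be a stationary point, and let $\mathcal K$ be the set of Karush-Kuhn-Tucker (KKT) points with primal part $\bar x$. One would like to recover the active set

$$I_0:=\{i\mid g_i(\bar x)=0\}$$

from any pair $(x,\lambda)$ close to $\mathcal K$. Facchinei, Fischer and Kanzow [2] showed how to do this, without strict complementarity or uniqueness of the multipliers, by means of the residual

$$\Phi(x,\lambda):=\begin{pmatrix}\nabla f(x)-\nabla g(x)\lambda\\ \min\{g(x),\lambda\}\end{pmatrix}.$$

Their main result [2, Theorems 2.3, 3.6 and 3.7] assumes the Mangasarian-Fromovitz constraint qualification (MFCQ) and a second order sufficient condition at every multiplier. It states that, near $\mathcal K$, the norm of $\Phi$ lies between two positive multiples of the distance from $\mathcal K$, and that

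$$I_0=\big\{i\mid g_i(x)\le\sqrt{\|\Phi(x,\lambda)\|}\big\}.$$

The difficult part is the lower bound on $\|\Phi\|$. In [2] it is reduced, through two lemmas on a perturbed program, to a stability theorem of Klatte [9] and Robinson [14]. A companion theorem for quasi-regular points is obtained there by a different route, from a result on semismooth equations [13].

The bound has since been sharpened. For twice differentiable data, Hager and Gowda [5] removed the constraint qualification, and Izmailov and Solodov [8] weakened the second order condition to noncriticality of the multiplier. The work closest to ours is that of Izmailov, Kurennoy and Solodov [7], who did both for $LC^1$ data. Extensions beyond nonlinear programming are given in [11, 12]. The most direct earlier proofs known to us have three parts. The residual is converted into a perturbation of the KKT system, as in [3]. The multiplier error is estimated by Hoffman's bound [6]. The primal error is then estimated by a contradiction argument, in which the difference quotients of the multipliers may be unbounded and are handled through the closedness of polyhedral cones.

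We replace these three parts by one limit. We measure the error from the *nearest* point of $\mathcal K$ and divide by the full primal-dual distance, so that the primal and dual quotients are both bounded. The limit solves a linearized KKT system. Its primal part cannot vanish, since otherwise half a step along the limit direction would reach a closer point of $\mathcal K$. The resulting proof has the following features:

(i) It introduces no perturbed problem and quotes no stability theorem.

(ii) It uses neither Hoffman's bound nor any other theorem on polyhedra.

(iii) Its only outside tool is Clarke's mean value theorem, which for $C^2$ data is replaced by Taylor's formula.

(iv) One lemma settles both the second order case and the quasi-regular case.

The theorems below are known, and our contribution is the proof. Passing to a normalized limit direction is a classical device, also used in [7, 8]. The idea of reaching a contradiction by moving a nearest solution along such a direction appears in Tseng's error bound for the group lasso [15]. Liu and Hu [10, Appendix D.6] use a related step for linear constraints with a unique KKT pair. We do not treat the separate result [2, Theorem 3.2] for analytic data, which concerns another identification function and rests on Łojasiewicz's inequality.

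Section 2 recalls the identification rule. Section 3 contains the lemma and the two theorems which follow from it, and Section 4 comments on the scope of the argument.

Our notation follows [2]. Norms and distances are Euclidean, $B_\epsilon$ is the open ball of radius $\epsilon$ about the origin, and $I:=\{1,\dots,m\}$. The minimum of two vectors is taken componentwise, and $u_J$ is the subvector of $u$ indexed by $J$. The matrix $\nabla g(x)$ has columns $\nabla g_i(x)$. We put $G:=\nabla g(\bar x)$ and $L(x,\lambda):=f(x)-\lambda^Tg(x)$.

## 2. Identifying Active Constraints

Throughout, $\bar x$ is a fixed stationary point of $(\mathcal P)$. This means that the multiplier set

$$\Lambda:=\{\mu\in\mathbb R^m\mid G\mu=\nabla f(\bar x),\ \ \mu_i=0\ (i\notin I_0),\ \ \mu\ge0\} \tag{2.1}$$

is nonempty. The set $\mathcal K=\{\bar x\}\times\Lambda$ is closed, and $\Phi$ vanishes on it. We do not need to assume that $\bar x$ is isolated.

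The MFCQ says that no nonzero $u\ge 0$ vanishing outside $I_0$ satisfies $Gu=0$. It implies that $\mathcal K$ is compact [4]: if $\mu^k\in\Lambda$ and $\|\mu^k\|\to\infty$, any cluster point of $\mu^k/\|\mu^k\|$ would be such a vector $u$.

The next definition and theorem, with the simple argument behind the theorem, come from [2, Section 2]. We include them to keep the paper self-contained.

**DEFINITION 2.1.** A function $\rho:\mathbb R^{n+m}\to[0,\infty)$ is an *identification function* for $\mathcal K$ if, at every $(\bar x,\bar\lambda)\in\mathcal K$, it is continuous, takes the value zero, and satisfies

$$\frac{\rho(x,\lambda)}{\operatorname{dist}[(x,\lambda),\mathcal K]}\to+\infty\qquad\text{as }(x,\lambda)\to(\bar x,\bar\lambda),\ (x,\lambda)\notin\mathcal K. \tag{2.2}$$

The associated estimate of $I_0$ is $A(x,\lambda):=\{i\in I\mid g_i(x)\le\rho(x,\lambda)\}$.

**THEOREM 2.2.** *If $\rho$ is an identification function for $\mathcal K$, then $A(x,\lambda)=I_0$ on an open set containing $\mathcal K$. Under the MFCQ, this equality holds on $\mathcal K+B_\epsilon$ for some $\epsilon>0$.*

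*Proof.* Fix $(\bar x,\bar\lambda)\in\mathcal K$, and let $c$ be a Lipschitz constant of $g$ near $\bar x$. For $i\in I_0$ and $(x,\lambda)$ near $(\bar x,\bar\lambda)$,

$$g_i(x)\le c\|x-\bar x\|\le c\operatorname{dist}[(x,\lambda),\mathcal K]\le\rho(x,\lambda).$$

The last inequality is trivial on $\mathcal K$ and follows from (2.2) elsewhere. For $i\notin I_0$, the difference $g_i(x)-\rho(x,\lambda)$ tends to $g_i(\bar x)>0$. This proves the first assertion. The second follows because an open set containing a compact set $\mathcal K$ contains some $\mathcal K+B_\epsilon$. $\square$

**REMARK 1.** Let $I_+:=\{i\mid \mu_i>0\text{ for some }\mu\in\Lambda\}$. If $\Lambda=\{\bar\lambda\}$, the same argument with $\lambda_i$ in place of $g_i(x)$ gives $\{i\mid\lambda_i>\rho(x,\lambda)\}=I_+$ near $(\bar x,\bar\lambda)$, because $\bar\lambda_i=0$ implies $\lambda_i\le\operatorname{dist}[(x,\lambda),\mathcal K]$. This corresponds to [2, Theorem 2.4], where the test is $\lambda_i\ge\rho(x,\lambda)$. Locally the two tests agree except at $(\bar x,\bar\lambda)$ itself, where $\rho=0$ and the strict inequality is needed.

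## 3. The Residual Defines an Identification Function

We now show that, under either of two assumptions,

$$\rho_2(x,\lambda):=\sqrt{\|\Phi(x,\lambda)\|}$$

is an identification function. For $\bar\lambda\in\Lambda$ and $h\in\mathbb R^n$ we write

$$W(\bar\lambda):=\{h\in\mathbb R^n\mid h^T\nabla g_i(\bar x)\ge0\text{ for }i\in I_0,\text{ with equality if }\bar\lambda_i>0\},$$

$$I(h):=\{i\in I_0\mid h^T\nabla g_i(\bar x)=0\}.$$

Let $\partial_x\nabla_xL(\bar x,\bar\lambda)$ denote Clarke's generalized Jacobian $\partial\Psi(\bar x)$ of the locally Lipschitz map $\Psi:=\nabla_xL(\cdot,\bar\lambda)$. We use two standard facts [1, Propositions 2.6.2 and 2.6.5]. First, $\partial\Psi$ is upper semicontinuous with nonempty, convex and compact values. Second, $\Psi(x)-\Psi(\bar x)=M(x-\bar x)$ for some $M$ in the convex hull of the sets $\partial\Psi(y)$, $y\in[\bar x,x]$. Since $\Psi(\bar x)=0$, it follows that every sequence $x^k\to\bar x$ has a subsequence along which

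$$\nabla_xL(x^k,\bar\lambda)=H_k(x^k-\bar x),\qquad H_k\to H\in\partial_x\nabla_xL(\bar x,\bar\lambda). \tag{3.1}$$

For $C^2$ data this is Taylor's formula, with $H=\nabla^2_{xx}L(\bar x,\bar\lambda)$.

### 3.1. The Basic Lemma

The following lemma describes what happens if the residual tends to zero faster than the distance from $\mathcal K$.

**LEMMA 3.1.** *Suppose that $(x^k,\lambda^k)\to(\bar x,\bar\lambda)\in\mathcal K$ with*

$$t_k:=\operatorname{dist}[(x^k,\lambda^k),\mathcal K]>0\qquad\text{and}\qquad\Phi(x^k,\lambda^k)=o(t_k).$$

*Then there are $h\in W(\bar\lambda)\setminus\{0\}$, $u\in\mathbb R^m$ and $H\in\partial_x\nabla_xL(\bar x,\bar\lambda)$ such that*

$$Hh=Gu\qquad\text{and}\qquad u_i=0\quad\forall i\notin I(h). \tag{3.2}$$

*Proof.* Note that $t_k\to0$. Let $(\bar x,\mu^k)$ be a point of $\mathcal K$ nearest to $(x^k,\lambda^k)$. Passing to a subsequence, we may assume (3.1) and

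$$(x^k,\lambda^k)=(\bar x,\mu^k)+t_k(h,u)+o(t_k),\qquad\|(h,u)\|=1. \tag{3.3}$$

Since $G\mu^k=G\bar\lambda$, the first block of $\Phi$ can be written as

$$\nabla_xL(x^k,\lambda^k)=\nabla_xL(x^k,\bar\lambda)-G(\lambda^k-\mu^k)-(\nabla g(x^k)-G)(\lambda^k-\bar\lambda).$$

The last term is $O(t_k)\cdot o(1)$. Dividing by $t_k$ and passing to the limit gives $Hh=Gu$.

The second block of $\Phi$ gives $\min\{g_i(x^k)/t_k,\ \lambda_i^k/t_k\}\to0$. Here $g_i(x^k)/t_k$ tends to $h^T\nabla g_i(\bar x)$ if $i\in I_0$, and to $+\infty$ otherwise. Hence

$$h^T\nabla g_i(\bar x)\ge0\ \ (i\in I_0),\qquad\liminf_{k\to\infty}\frac{\lambda_i^k}{t_k}\ge0\ \ (i\in I),\qquad\frac{\lambda_i^k}{t_k}\to0\ \ (i\notin I(h)). \tag{3.4}$$

In particular, $\bar\lambda$ vanishes outside $I(h)$. Therefore $h\in W(\bar\lambda)$ and

$$\sum_{i\in I_0}\mu_i^k\,h^T\nabla g_i(\bar x)=h^TG\mu^k=h^TG\bar\lambda=0.$$

The terms of this sum are nonnegative, so $\mu^k$ also vanishes outside $I(h)$. By (3.4), so does $u=\lim(\lambda^k-\mu^k)/t_k$. This proves (3.2).

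It remains to show that $h\ne0$. Consider the half step

$$\nu^k:=\mu^k+\tfrac12t_ku.$$

For large $k$ we have $\nu^k\ge0$. Indeed, $\nu_i^k\ge0$ is clear if $u_i\ge0$, while for $u_i<0$ the quotient $\nu_i^k/t_k=\lambda_i^k/t_k-\tfrac12u_i+o(1)$ is eventually positive by (3.4). If $h$ were zero, (3.2) would give $Gu=0$ and $u_i=0$ for $i\notin I_0$. Then $\nu^k\in\Lambda$ for large $k$ by (2.1), and (3.3) would yield

$$t_k\le\|(x^k,\lambda^k)-(\bar x,\nu^k)\|=\tfrac12t_k+o(t_k),$$

which is impossible. $\square$

### 3.2. The Second Order Condition Case

We say that $\bar\lambda\in\Lambda$ satisfies the *second order sufficient condition* if

$$h^THh>0\qquad\forall h\in W(\bar\lambda)\setminus\{0\},\ \ \forall H\in\partial_x\nabla_xL(\bar x,\bar\lambda). \tag{3.5}$$

Assumption 1 of [2] requires $h^THh\ge\gamma\|h\|^2$ for the same $h$ and $H$, with one $\gamma>0$ for all $\bar\lambda\in\Lambda$. It therefore implies (3.5) at every multiplier.

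**THEOREM 3.2.** *Let $\Lambda_0\subseteq\Lambda$ be a nonempty compact set whose elements satisfy (3.5), and let $\mathcal K_0:=\{\bar x\}\times\Lambda_0$. Then, for some positive $\epsilon$, $\kappa_1$ and $\kappa_2$,*

$$\kappa_1\operatorname{dist}[(x,\lambda),\mathcal K]\le\|\Phi(x,\lambda)\|\le\kappa_2\operatorname{dist}[(x,\lambda),\mathcal K] \tag{3.6}$$

*holds for all $(x,\lambda)\in\mathcal K_0+B_\epsilon$.*

*Proof.* Suppose that, for every $k$, the left inequality with $\epsilon=\kappa_1=1/k$ fails at some point $(x^k,\lambda^k)$. By compactness, a subsequence converges to some $(\bar x,\bar\lambda)\in\mathcal K_0$, and Lemma 3.1 applies to it. By (3.2),

$$h^THh=h^TGu=\sum_{i\in I(h)}u_i\,h^T\nabla g_i(\bar x)=0,$$

contrary to (3.5).

For the right inequality, note that $\Phi$ vanishes on $\mathcal K$ and is Lipschitz on the bounded set $\mathcal K_0+B_{2\epsilon}$. This set contains both $(x,\lambda)$ and its nearest point in $\mathcal K$. $\square$

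We can now state the main result, which contains [2, Theorems 3.6 and 3.7] and the identification they imply.

**THEOREM 3.3.** *Suppose that every $\bar\lambda\in\Lambda$ satisfies (3.5). Then $\rho_2$ is an identification function for $\mathcal K$. If the MFCQ also holds, there are positive $\epsilon$, $\kappa_1$ and $\kappa_2$ such that every $(x,\lambda)\in\mathcal K+B_\epsilon$ satisfies (3.6) and*

$$\{i\in I\mid g_i(x)\le\rho_2(x,\lambda)\}=I_0.$$

*Proof.* The function $\rho_2$ is continuous and vanishes on $\mathcal K$. Given $\bar\lambda\in\Lambda$, Theorem 3.2 with $\Lambda_0=\{\bar\lambda\}$ shows that

$$\frac{\rho_2(x,\lambda)}{\operatorname{dist}[(x,\lambda),\mathcal K]}\ge\sqrt{\frac{\kappa_1}{\operatorname{dist}[(x,\lambda),\mathcal K]}} \tag{3.7}$$

for $(x,\lambda)\notin\mathcal K$ near $(\bar x,\bar\lambda)$. This gives (2.2). Under the MFCQ, the set $\Lambda$ is compact, and the remaining assertions follow from Theorem 3.2 with $\Lambda_0=\Lambda$ and from Theorem 2.2. $\square$

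### 3.3. The Quasi-Regular Case

Now let $f$ and $g$ be $C^2$, and write $G_J$ for the matrix with columns $\nabla g_i(\bar x)$, $i\in J$. As in [2, Definition 3.9], a point $(\bar x,\bar\lambda)\in\mathcal K$ is called *quasi-regular* if

$$M(J):=\begin{pmatrix}\nabla^2_{xx}L(\bar x,\bar\lambda)&G_{I_+}&G_J\\-G_{I_+}^T&0&0\\-G_J^T&0&0\end{pmatrix}$$

is nonsingular for every $J\subseteq I_0\setminus I_+$, including $J=\emptyset$. The next result is [2, Theorem 3.12].

**THEOREM 3.4.** *If $f$ and $g$ are $C^2$ and $(\bar x,\bar\lambda)$ is quasi-regular, then it is an isolated KKT point, and $\rho_2$ is an identification function for $\mathcal K=\{(\bar x,\bar\lambda)\}$.*

*Proof.* Since $M(I_0\setminus I_+)$ is nonsingular, the active gradients are linearly independent, so $\Lambda=\{\bar\lambda\}$. Suppose that there is no $\kappa_1>0$ for which the left inequality in (3.6) holds near $(\bar x,\bar\lambda)$. Then Lemma 3.1 provides $h\ne0$ and $u$ satisfying (3.2) with $H=\nabla^2_{xx}L(\bar x,\bar\lambda)$. As $h\in W(\bar\lambda)$, we have $I_+\subseteq I(h)$. For $J:=I(h)\setminus I_+$, the nonzero vector $(h,-u_{I_+},-u_J)$ then lies in the kernel of $M(J)$, a contradiction.

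Hence, for some $\kappa_1>0$, we have $\|\Phi(x,\lambda)\|\ge\kappa_1\|(x,\lambda)-(\bar x,\bar\lambda)\|$ near $(\bar x,\bar\lambda)$. Every KKT point is a zero of $\Phi$, so $(\bar x,\bar\lambda)$ is isolated. The assertion about $\rho_2$ follows as in (3.7). $\square$

## 4. Final Remarks

The objective entered our proofs only through $\nabla f$, and the symmetry of $H$ was never used. All results therefore hold for the KKT system of a variational inequality, in which $\nabla f$ is replaced by a locally Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ (of class $C^1$ in Theorem 3.4). In particular, the strict MFCQ imposed in [2, Remark 2] is not needed, as is known from [7].

The proof of Lemma 3.1 also yields, for the systems considered here, the error bound of [7] under the weaker assumption of noncriticality. A multiplier $\bar\lambda$ is *critical* if there are $h\in W(\bar\lambda)\setminus\{0\}$ and $v\in\mathbb R^m$ such that

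(a) $Gv$ is a cluster point of $\nabla_xL(\bar x+th,\bar\lambda)/t$ as $t\downarrow0$;

(b) $v_i=0$ for $i\notin I(h)$, and $v_i\ge0$ whenever $\bar\lambda_i=0$.

In the proof of the lemma, fix one large index $\ell$ and put $v:=2(\nu^\ell-\bar\lambda)/t_\ell$. Then (b) holds, because $\nu^\ell\ge0$ and both $\nu^\ell$ and $\bar\lambda$ vanish outside $I(h)$. Moreover, by (3.1), (3.3) and Lipschitz continuity,

$$Gv=Gu=Hh=\lim_{k\to\infty}\nabla_xL(\bar x+t_kh,\bar\lambda)/t_k,$$

which is (a). Thus the hypothesis of Lemma 3.1 forces $\bar\lambda$ to be critical, and (3.6) holds near $(\bar x,\bar\lambda)$ for every noncritical multiplier $\bar\lambda$.

Since the argument is by contradiction, it gives no numerical values for $\epsilon$ and $\kappa_1$. It therefore does not address the question, raised in [2], of the size of the region of exact identification.
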